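\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Limits on estimating and detecting overdispersion in single-index Poisson regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variance $\alpha$ of the multiplicative heterogeneity in a Poisson regression whose mean is an unknown function of an unknown index of $d$ covariates, $2\le d\le n$. The heterogeneity has exponential tails. The link is bounded, bounded away from zero, and $s$-H\"older once the index is mapped to the unit interval. We prove that the minimax rate for estimating $\alpha$ is
\[
n^{-1/2}+(D/n^2)^{2s/(4s+1)}+D/n,\qquad D=d\ln(en/d).
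\]
The upper bound holds for every design with a continuously distributed index, and the lower bound holds already for Gaussian covariates. Uniform root-$n$ estimation is thus impossible when $s\le1/4$, even with two covariates, and when $d\ln n/\sqrt n\to\infty$, however large $s$ is. For standard Gaussian covariates, mean-square smoothness $s<1/4$ and $d\le n^\gamma$ with $\gamma<1-4s$, we also find the smallest detectable overdispersion, with its exact constant.
\end{abstract}

\section{Introduction}

This paper concerns the parameter that ties the conditional variance to the conditional mean in a single-index regression. We ask how accurately it can be recovered when neither the index nor the link is known.

The setting is the leading example of Hristache, Li and Patilea (2016). One observes a count $Y$ and a vector $Z$ of $d$ covariates. Conditionally on $Z$ and on a latent variable $\varepsilon$ with mean one and variance $\alpha$, the count is Poisson with mean $r\varepsilon$, where $r$ is an unknown function of $\theta^\top Z$. Hence
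\begin{equation}\label{mom}
E(Y\mid Z)=r,\qquad \Var(Y\mid Z)=v:=r+\alpha r^2 .
\end{equation}
The efficiency of their two-step estimator of $\theta$ rests on a consistent estimator of $\alpha$. They supply one, without a rate, for fixed $d$ and a twice differentiable link. The parameter also matters in its own right, since $\alpha=0$ is the Poisson hypothesis (see Dean and Lawless (1989) and Cameron and Trivedi (1990) for tests with a parametric mean).

Our first result shows how far this part of their procedure can be improved. We obtain the minimax rate for $\alpha$, logarithms included, for every H\"older smoothness $s>0$ and every dimension $2\le d\le n$. The link is assumed bounded and bounded away from zero, its smoothness is measured after mapping the index to $[0,1]$, and $\varepsilon$ has exponential tails.

The closest earlier result is that of Shen, Gao, Witten and Han (2020). For a constant error variance and one random covariate, which corresponds to a known index, they prove that the rate is $n^{-1/2}+n^{-4s/(4s+1)}$. Without an index structure, Robins, Li, Tchetgen and van der Vaart (2008) attain $n^{-4s/(4s+d)}$ for $s<\min(1,d/4)$. For fixed $d$, an unknown index does not alter the integrated squared error rate for the regression function (Ga\"iffas and Lecu\'e (2007)), although it costs a logarithm at a point (see Serdyukova (2026)). We find that it does alter the rate for $\alpha$. At $s=1/4$ it rules out root-$n$ estimation. For smooth links it limits root-$n$ estimation to $d=O(\sqrt n/\ln n)$, whereas the residual variance of a Gaussian linear regression is root-$n$ consistent for all $d\le n/2$.

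Our second result is an exact constant. Take standard Gaussian covariates, links of mean-square smoothness $s<1/4$, and $d\le n^\gamma$ with $\gamma<1-4s$. We give an explicit sequence $\delta_n$ such that $\alpha=0$ can be consistently tested against $\alpha\ge b\delta_n$ if $b>1$, while asymptotically no test beats guessing if $b<1$. We know of no earlier minimax rate in $(n,d,s)$, or exact detection boundary, for a variance parameter with an unknown index.

Section \ref{sec:est} describes the estimator and the idea behind the lower bounds. The rate is stated in Section \ref{sec:res} and the detection boundary in Section \ref{sec:test}. Section \ref{sec:con} concludes. Assumptions, lemmas and proofs are collected in the appendices.

\section{Estimation of the nuisance parameter}\label{sec:est}

\subsection{The model}

Let $\Phi$ be the standard normal distribution function. For a unit vector $\vartheta$ write $T(\vartheta)=\Phi(\vartheta^\top Z)$ and $T_i(\vartheta)=\Phi(\vartheta^\top Z_i)$. We parametrize the regression as
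\[
r=m(T(\theta)),\qquad m:[0,1]\to[r_-,r_+],
\]
and impose smoothness on $m$. If the index stays in a fixed compact interval, this is the usual H\"older condition on the link, up to the radius of the ball. In general it implies the usual condition on $\mathbb R$, so our lower bound on the rate applies to the usual classes too.

Let $\mathcal P$ be the set of laws for which $m$ lies in the H\"older ball of order $s$ and radius $L$, and $\theta^\top Z$ has no atoms. Let $\mathcal P_G$ be the subset with $Z\sim N(0,I_d)$. The precise conditions are in Appendix \ref{app:ass}; they imply $\alpha\le\bar\alpha$ for a known constant $\bar\alpha$. Put
\[
D=d\ln(en/d),\qquad \rho_n=n^{-1/2}+(D/n^2)^{2s/(4s+1)}+D/n .
\]

\subsection{The estimator}

For $s\ge1/2$ the middle term of $\rho_n$ is at most $(D/n)^{1/3}(n^{-1/2})^{2/3}$, so the order of $\rho_n$ does not depend on $s$. In this subsection we therefore replace $s$ by $\min(s,1/2)$. Set $h=\rho_n^{1/(2s)}$. If $h>1/4$, take $\widehat\alpha=0$. Otherwise there are two cases, and in both the result is projected on $[0,\bar\alpha]$.

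\emph{Groups ($nh>1$).} Let $k=\lceil nh\rceil$ and $J=\lfloor n/k\rfloor$, and keep the first $n'=Jk$ observations. Each $\vartheta$ with distinct projections sorts them into a partition $\Pi$ made of $J$ consecutive groups of size $k$. Let $R=r_++C_0(1+k^{-1}\ln n)$, with $C_0$ a large constant, and
\[
\mathrm{RSS}(\Pi)=\sum_{g\in\Pi}\ \min_{0\le\mu\le R}\ \sum_{i\in g}(Y_i-\mu)^2,\qquad
\widehat v=\frac{\min_\Pi \mathrm{RSS}(\Pi)}{n'-J}.
\]
With bars denoting sample means, define
\[
\widehat\alpha=\frac{\widehat v-\overline Y}{\max(\overline{Y^2}-\widehat v,\ r_-^2)} .
\]

\emph{Pairs ($nh\le1$).} Divide $[0,1]$ into $J=\lceil1/h\rceil$ equal cells and let $q=\lceil n^2/(64J)\rceil$. Each $\vartheta$ allocates the values $T_i(\vartheta)$ to cells. For every allocation that permits it, select by a fixed rule a set $\mathcal M$ of $q$ disjoint pairs whose two members share a cell. Define
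\begin{equation}\label{pairs}
\widehat\alpha=\min_{\mathcal M}\
\frac{(2q)^{-1}\sum_{\{i,j\}\in\mathcal M}[(Y_i-Y_j)^2-Y_i-Y_j]}
{\max\big(q^{-1}\sum_{\{i,j\}\in\mathcal M}Y_iY_j,\ r_-^2\big)},
\end{equation}
with $\widehat\alpha=0$ if there is no such set.

Estimating a variance from close pairs is a known device; see M\"uller, Schick and Wefelmeyer (2003) and Robins \emph{et al.} (2008). We minimize over directions because a wrong direction can only bias the estimate upwards. No accurate estimate of $\theta$ is needed.

\subsection{Methodology for the lower bounds}\label{sec:meth}

We disguise an oscillating mean as heterogeneity. For a known index this idea appears in Wang, Brown, Cai and Levine (2008) and Shen \emph{et al.} (2020), who match finitely many moments. Here the marginal laws can be matched exactly, and the direction is hidden as well. The comparison uses the second moment method (see Ingster and Suslina (2003)).

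Let $Z\sim N(0,I_d)$, $r_0\in[r_-,r_+]$ and $0<a\le r_0/2$. Let $\xi:[0,1]\to[-1,1]$ be a random function. Suppose that the law $\nu$ of its value at an independent uniform point is centered. We compare two laws of the sample.
\begin{itemize}
\item Under $P_\theta$, the function $\xi$ is drawn once and the counts are Poisson with index $\theta$ and link $m=r_0+a\xi$. This is a mixture of models with $\alpha=0$.
\item Under $P_0$, the link is the constant $r_0$ and $\varepsilon=1+aw/r_0$, with $w\sim\nu$ independent of $Z$. Here $\alpha=a^2r_0^{-2}\int w^2d\nu$.
\end{itemize}
Let $\mathcal L_\theta=dP_\theta/dP_0$, and let $\overline{\mathcal L}$ be its average over a uniform direction $\theta$. Write $p_\mu$ for the Poisson probabilities, $\bar p=\int p_{r_0+aw}\,d\nu(w)$ and $\zeta_y(w)=\{p_{r_0+aw}(y)-\bar p(y)\}/\bar p(y)^{1/2}$. Then
\begin{equation}\label{zeta}
\int\zeta_y\,d\nu=0,\qquad \sum_y\sup_{|w|\le1}\zeta_y(w)^2\le Ca^2 .
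\end{equation}
Indeed, $\bar p(y)\ge c(r_0/2)^y/y!$, and $|\partial_\mu p_\mu(y)|\le C(1+y)(3r_0/2)^y/y!$ for $|\mu-r_0|\le r_0/2$. With $\xi'$ an independent copy of $\xi$, and $E_Z$ integrating over $Z$ only,
\begin{equation}\label{second}
E_0\mathcal L_\theta\mathcal L_{\theta'}=E(1+\Omega)^n\le Ee^{n\Omega},\qquad
\Omega=E_Z\sum_y\zeta_y\big(\xi(T(\theta))\big)\,\zeta_y\big(\xi'(T(\theta'))\big).
\end{equation}
The middle term of $\rho_n$ comes from a cosine with a randomly drifting phase. The last term comes from a periodic link, of the kind used by Song, Zadik and Bruna (2021) to prove computational hardness.

\section{Asymptotic results}\label{sec:res}

The following result is proved in Appendix \ref{app:proof}.

\begin{theorem}\label{rate}
For every $s>0$ there are constants $c,C>0$, depending only on the constants of Appendix \ref{app:ass}, such that for all $2\le d\le n$,
\[
c\rho_n\le\inf_{\widetilde\alpha}\ \sup_{\mathcal P_G}E|\widetilde\alpha-\alpha|
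\le\sup_{\mathcal P}E|\widehat\alpha-\alpha|\le C\rho_n .
\]
The infimum is over all estimators.
\end{theorem}

Comparing the three terms of $\rho_n$ gives the following statement.

\begin{corollary}
Let $2\le d=d_n\le n$, and consider the maximal risk over $\mathcal P$ or over $\mathcal P_G$. It can be made to tend to zero if and only if $d/n\to0$. It can be made $O(n^{-1/2})$ if and only if
\[
d\ln n=O\big(n^{\min\{1/2,\ 1-1/(4s)\}}\big).
\]
The last condition requires $s>1/4$.
\end{corollary}

\emph{Remark 1.} If $\theta$ is known, only one partition or set of pairs is needed, and the proof of the upper bound applies with $D=1$. For $s=1/4$ this gives the risk $O(n^{-1/2})$. With an unknown index and fixed $d\ge2$, the minimax risk is of order $n^{-1/2}(\ln n)^{1/4}$.

\emph{Remark 2.} A constant link does not identify $\theta$, but the lower bounds do not depend on this. Replacing the link under $P_0$ by $r_0+n^{-2}t$ changes the law of the sample by $O(1/n)$ in total variation.

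\section{A two-step test for overdispersion}\label{sec:test}

Let $\mathcal N$ be the model with $Z\sim N(0,I_d)$ in which the H\"older condition is replaced by its mean-square version,
\begin{equation}\label{nik}
\int_0^{1-t}\{m(u+t)-m(u)\}^2du\le L^2t^{2s},\qquad 0<t<1 .
\end{equation}
Taking the infimum over all tests $\phi$, possibly randomized, define
\[
\mathcal R_n(\delta)=\inf_\phi\Big\{\sup_{\mathcal N,\ \alpha=0}E\phi+\sup_{\mathcal N,\ \alpha\ge\delta}E(1-\phi)\Big\}.
\]

\begin{theorem}\label{sharp}
Let $0<s<1/4$ and $2\le d\le n^\gamma$ for a fixed $\gamma\in(0,1-4s)$. Put
\[
\delta_n=\frac1{r_-^2}\Big(\frac{L^2}2\Big)^{\frac1{4s+1}}
\left\{\frac{(2s+1)\,r_-^2\,(d-1)\ln(n^2/d)}{4s^2n^2}\right\}^{\frac{2s}{4s+1}} .
\]
Then $\mathcal R_n(b\delta_n)\to1$ for every $0<b<1$, and $\mathcal R_n(b\delta_n)\to0$ for every $b>1$.
\end{theorem}

The constant comes from the function $\psi(t)=(1-|t|^{2s})_+$, for which
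\[
\psi_1=\int\psi=\frac{4s}{2s+1},\qquad \psi_2=\int\psi^2=\frac{4s}{4s+1}\,\psi_1 .
\]
Functions of this shape are extremal in sup-norm problems (Korostelev (1993), Lepski and Tsybakov (2000)). Here $\psi$ has two roles. It is the best weight for pairs of observations. Being convex on $[0,\infty)$, it is also a covariance function (P\'olya (1949)), and the least favorable random link has nearly this covariance.

We now describe a test that attains the boundary for a given $b>1$. Put $A=r_-^2\delta_n$, redefine $h$ by $L^2h^{2s}=2A$, and let $K_h(t)=\psi(t/h)/(h\psi_1)$. Draw a Poisson variable $N$ with mean $\lambda=n-n^{2/3}$ and use the first $N$ observations (accept if $N>n$).

Let $\mathcal S$ be a minimal net of the unit sphere with mesh $he^{-\sqrt{\ln n}}$. With $\ell=\lceil\sqrt{\ln n}\rceil$, let $\mathcal G$ be the set of step functions on $\ell$ equal cells with values in a regular $\ell$-point grid of $[r_-,r_+]$. For $f=(\vartheta,g)\in\mathcal S\times\mathcal G$, write $T_i=T_i(\vartheta)$ and $e_i(f)=Y_i-g(T_i)$.

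\medskip
\textbf{Step 1 (coarse fit).} Compute $S(f)=\lambda^{-1}\sum_i\{e_i(f)^2-Y_i\}$ and retain the set $\widehat{\mathcal F}=\{f:S(f)\le\min S+\ell^{-s}\}$.

\medskip
\textbf{Step 2 (correction by close pairs).} For each integer $l$, let
\[
U_l(f)=\lambda^{-2}\sum_{i\ne j:\ \lceil nT_i\rceil+\lceil nT_j\rceil=l}e_i(f)e_j(f)K_h(T_i-T_j).
\]
Let $U(f)$ be the sum of these terms, each clipped at $\pm(\ln n)^4/(n^2h)$. Reject $\alpha=0$ if
\[
W:=\min_{f\in\widehat{\mathcal F}}\{S(f)-U(f)\}>A\Big(\frac1{4s+1}+\frac{b-1}2\Big).
\]

\section{Conclusion}\label{sec:con}

We have determined the minimax rate for the heterogeneity variance over $\mathcal P$, and the exact detection boundary over $\mathcal N$ in the range of Theorem \ref{sharp}. Both reflect one obstruction: variation of the mean along an undetected direction looks like overdispersion. The results concern $\alpha$ and give no bound for $\theta$. Our procedures use the constants of the model and search over directions exhaustively. We make no claim about adaptation to $s$ or about efficient computation.

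\appendix

\section{Appendix: Assumptions}\label{app:ass}

Fix $s,L>0$, $0<r_-<r_+$ and $B\ge2$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $d$.

\begin{assumption}\label{a1}
The observations are $n$ independent copies of $(Y,Z)$. Given $(Z,\varepsilon)$, $Y$ is Poisson with mean $m(T(\theta))\varepsilon$, where $\|\theta\|=1$ and $m:[0,1]\to[r_-,r_+]$ is measurable. The variable $\theta^\top Z$ has no atoms.
\end{assumption}

\begin{assumption}\label{a2}
$\varepsilon\ge0$, $E(\varepsilon\mid Z)=1$, $\Var(\varepsilon\mid Z)=\alpha$ and $E(e^{\varepsilon/B}\mid Z)\le e$.
\end{assumption}

\begin{assumption}\label{a3}
With $j=\lceil s\rceil-1$, we have $|m^{(j)}(t)-m^{(j)}(t')|\le L|t-t'|^{s-j}$ on $[0,1]$.
\end{assumption}

These three assumptions define $\mathcal P$. The class $\mathcal N$ is defined by the first two, (\ref{nik}) and $Z\sim N(0,I_d)$. The first two imply (\ref{mom}), $E(e^{cY}\mid Z)\le C$ and $\alpha\le\bar\alpha:=2eB^2$. Since $m$ is bounded, the third implies $|m(t)-m(t')|\le C|t-t'|^{\min(s,1/2)}$.

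\section{Appendix: Technical lemmas}

We use three standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality.} A sum $X$ of independent variables bounded in absolute value by $M$ satisfies $X-EX\le(2y\Var X)^{1/2}+2My$ with probability at least $1-e^{-y}$. This includes sums over a sample of Poisson size. A sum $X$ of $k$ independent centered variables with a uniformly bounded exponential moment satisfies $P(|X|>t)\le2e^{-c\min(t^2/k,\,t)}$.
\item \emph{Sauer's lemma.} A family of $N\ge p$ affine functions on $\mathbb R^p$ produces at most $(eN/p)^p$ patterns of positive and nonpositive values.
\item \emph{Two hypotheses.} If $\mathcal L=dP_1/dP_0$, the two error probabilities of any test add up to at least $1/(2E_0\mathcal L^2)$ (Tsybakov (2009), Lemmas 2.6 and 2.7).
\end{itemize}

For unit vectors $\theta\ne\pm\theta'$, let $\varrho=\theta^\top\theta'$ and $\eta=(1-\varrho^2)^{1/2}$. Let $\pi$ be the joint density of $(T(\theta),T(\theta'))$ when $Z\sim N(0,I_d)$. Let $I_1,\dots,I_J$ be equal cells of $[0,1]$, and let $\pi_{jk}$ be the mass of $I_j\times I_k$. By convexity of the exponential,
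\begin{equation}\label{conv}
\min(1,ze^y)\le z+y/\ln(1/z),\qquad 0<z<1,\quad y\ge0 .
\end{equation}

\begin{lemma}\label{angle}
a) If $\theta,\theta'$ are independent and uniform, then $P(\eta\le t)\le t^{d-1}$ and $E\eta^{-\beta(d-1)}\le1/(1-\beta)$ for $0\le\beta<1$.

b) The function $\pi(t,\cdot)$ is unimodal, and its supremum $\pi^*(t)$ satisfies
\[
\int_0^1\min\{1,\pi^*(t)/J\}\,dt\le\{2/(J\eta)\}^{1/2}.
\]

c) $\sum_{j,k}\pi_{jk}^2\le J^{-1}\min\big[1,\ (J\eta^2)^{-1},\ \{2/(J\eta)\}^{1/2}\big]$.
\end{lemma}

\begin{proof}
a) The density of $\eta$ is proportional to $t^{d-2}(1-t^2)^{-1/2}$, and the second factor is increasing. Hence $\eta^{d-1}$ is stochastically larger than a uniform variable.

b) With $t=\Phi(u)$ and $t'=\Phi(u')$,
\begin{equation}\label{cop}
\pi(t,t')=\eta^{-1}\exp\{-(u'-\varrho u)^2/(2\eta^2)+u'^2/2\}.
\end{equation}
The exponent is concave in $u'$ and at most $u^2/2$. Now use $\min(1,x)\le x^{1/2}$ and $\int e^{u^2/4}d\Phi(u)=\sqrt2$.

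c) The first bound follows from $\pi_{jk}\le1/J$. The second follows from the Cauchy--Schwarz inequality and $\iint\pi^2=\eta^{-2}$. For the third, the sum is at most $J^{-1}\sum_j\max_k\pi_{jk}$, and $\pi_{jk}\le\int_{I_j}\min(1,\pi^*/J)$.
\end{proof}

\begin{lemma}\label{random}
Suppose that $\xi(t)$ has law $\nu$ for every $t$, and that the restrictions of $\xi$ to cells of the same parity are independent. There are $c,C>0$ such that, whenever $0<\lambda a^2\le cJ$,
\[
\ln Ee^{\lambda\Omega}\le C\lambda^2a^4\sum_{j,k}\pi_{jk}^2 .
\]
\end{lemma}

\begin{proof}
Write $\Omega=\sum\Omega_{jk}$, where $\Omega_{jk}$ is the contribution of $I_j\times I_k$. By (\ref{zeta}), $|\Omega_{jk}|\le Ca^2\pi_{jk}$, and $\Omega_{jk}$ is centered given $\xi$ and also given $\xi'$. By H\"older's inequality it suffices to bound $E\exp(4\lambda\sum\Omega_{jk})$ with the parities of $j$ and $k$ fixed.

Symmetrize first in $j$ and then in $k$. This gives the bound $E\exp(\sigma^\top H\sigma')$, where $\sigma,\sigma'$ are independent vectors of random signs and $H=(16\lambda\Omega_{jk})$. Replacing the signs by standard normal variables can only increase the expectation, which then equals $\det(I-HH^\top)^{-1/2}$ given $H$.

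The rows and columns of $(\pi_{jk})$ sum to $1/J$. Thus the operator norm of $H$ is at most $C\lambda a^2/J\le2^{-1/2}$, and $\det(I-HH^\top)^{-1/2}\le\exp(\sum H_{jk}^2)$.
\end{proof}

\begin{lemma}\label{periodic}
If $\xi(t)=\cos(2\pi Jt)$ with an integer $J\ge2$, then $\Omega\le Ca^2\ln(1/\eta)/\ln J$.
\end{lemma}

\begin{proof}
The function $g_y=\zeta_y\circ\xi$ has period $1/J$ and mean zero. Its integral over any interval is therefore at most $\|g_y\|_\infty/J$ in absolute value. The upper level sets of $\pi(t,\cdot)$ are intervals, so
\[
\Big|\int g_y(t')\pi(t,t')dt'\Big|\le\|g_y\|_\infty\min\{1,\pi^*(t)/J\}.
\]
By (\ref{zeta}) and Lemma \ref{angle}b), $\Omega\le Ca^2\min\{1,(J\eta)^{-1/2}\}$. For $\eta\le1/2$, the claim follows from (\ref{conv}) with $z=J^{-1/2}$.

Each $g_y\circ\Phi$ is even and centered. Expansion in Hermite polynomials gives $\Omega=\sum_{k\ge1}c_k\varrho^{2k}$ with $c_k\ge0$. Hence, for $\eta>1/2$, the ratio $\Omega/\varrho^2$ is at most its value at $\eta=1/2$, which is at most $Ca^2/\ln J$. Finally, $\varrho^2\le2\ln(1/\eta)$.
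\end{proof}

\begin{lemma}\label{birthday}
Draw $n\ge2$ independent points from an atomless law on $[0,1]$, and let $J\ge n$. With probability at least $1-128J/n^2$, at least $n^2/(64J)$ disjoint pairs can be formed within the cells $I_j$.
\end{lemma}

\begin{proof}
A cell of probability $p$ contains $\lfloor2Jp\rfloor$ disjoint sets of probability $1/(2J)$. There are at least $J$ such sets in total. Keep $J$ of them, and let $X$ count those that receive two points or more. Then $EX\ge J\binom n2(2J)^{-2}/2\ge n^2/(32J)$. Increasing functions of two different multinomial counts have nonpositive covariance, so $\Var X\le EX$. Chebyshev's inequality concludes.
\end{proof}

\begin{lemma}\label{extremal}
Let $s<1/4$ and $0<b<1$. There is a constant $M$ such that, for all small $h$, some random function $\xi:[0,1]\to\{-1,1\}$ has the following properties.

a) $E\xi(t)=0$, and the restrictions of $\xi$ to $J=\lfloor1/(Mh)\rfloor$ equal cells are independent.

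b) $\iint\{E\xi(t)\xi(t')\}^2dt\,dt'\le h\psi_2/b$.

c) With probability tending to one as $h\to0$, for all $0<t<1$,
\[
\omega(t):=\int_0^{1-t}\{\xi(u+t)-\xi(u)\}^2du\le(2/b)(t/h)^{2s}.
\]
\end{lemma}

\begin{proof}
Let $\widetilde\psi$ interpolate $\psi$ linearly at the multiples of $1/Q$, where the integer $Q$ is so large that $\int\widetilde\psi^2\le\psi_2/b$. By convexity, $\widetilde\psi\ge\psi$ and $\widetilde\psi(t)=\sum_{q=1}^Qw_q(1-Q|t|/q)_+$ for some probability weights $w_q$.

Take a stationary renewal process whose spacings equal $q/Q$ with probabilities proportional to $w_q/q$, and give its intervals independent random signs. The interval covering a given point has length $q/Q$ with probability $w_q$, and the point is uniformly placed in it. The resulting process $\xi_0$ thus has covariance $\widetilde\psi$. Choose $M$ with $1+1/M<1/b$. On each cell let $\xi$ be an independent copy of $\xi_0(\cdot/h)$. This gives a) and b).

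For $t\le h$, we have $E\omega(t)\le2\{1-\widetilde\psi(t/h)\}+2Jt$. For $t>h$, we have $E\omega(t)\le2$. In both cases $E\omega(t)\le2(1+1/M)(t/h)^{2s}$.

Since $\xi$ has at most $C/h$ jumps, $\tau\mapsto\omega(h\tau)$ is $C$-Lipschitz. It vanishes at zero and is at most $4$. Thus c) holds surely when $\tau=t/h$ is outside a fixed compact subset of $(0,\infty)$. For fixed $\tau$, independence of the cells gives $\Var\omega(h\tau)=O(h)$. The Lipschitz property makes the convergence of $\omega(h\tau)-E\omega(h\tau)$ to zero uniform on that compact set.
\end{proof}

\begin{lemma}\label{near}
Let $n^{-C}\le h\le1/n$. Uniformly over $\mathcal N$ and over unit vectors with $\|\theta'-\theta\|\le he^{-\sqrt{\ln n}}$,
\[
E\{m(T(\theta))-m(T(\theta'))\}^2=o(h^{2s}).
\]
\end{lemma}

\begin{proof}
Write $u=\theta^\top Z$ and $u'=\theta'^\top Z=\varrho u+\eta z$, with $z$ standard normal. The event $\max(|u|,|z|)>\ln n$ has probability smaller than every power of $1/n$. Outside it, $|u-u'|\le2\eta\ln n$, and so $|t-t'|\le C\eta e^{-u'^2/2}\ln n$ for $t=\Phi(u)$, $t'=\Phi(u')$. By (\ref{cop}), $\pi(t,t')\le C\ln n/|t-t'|$ there. By (\ref{nik}), this region contributes at most
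\[
C\ln n\int_0^{C\eta\ln n}x^{2s-1}dx=o(h^{2s}).\qedhere
\]
\end{proof}

\section{Appendix: Proofs of the main results}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{rate}]
For the upper bound we may assume $s\le1/2$, and also $h\le1/4$, since otherwise $\rho_n\ge c$. The relation $h^{2s}=\rho_n$ gives
\begin{equation}\label{hh}
\frac D{n^2h}\le\rho_n^2,\qquad \frac1h\le\Big(\frac nd\Big)^{1/(2s)},\qquad d\ln\frac{en}{dh}\le CD .
\end{equation}
Write $r_i$ and $v_i$ for the conditional mean and variance of $Y_i$, and $e_i=Y_i-r_i$.

\medskip
\emph{Part I: the upper bound with groups.} Here $k\ge2$, $J\ge2$, $1/(4h)\le J\le1/h$ and $n'-J\ge n/4$. We condition on the covariates.

There are at most $e^{CD}$ partitions. If $d<n^{1/(1+2s)}$, this follows from Sauer's lemma applied to the functions $\vartheta^\top(Z_i-Z_j)$, because $\ln n\le C\ln(n/d)$. Otherwise $J\le d$ by (\ref{hh}). A partition is determined by the signs of the $nJ$ functions $\vartheta^\top Z_i-t_j$ of $(\vartheta,t)\in\mathbb R^{d+J}$. The logarithm of their number is then at most $2d\ln(enJ/d)\le CD$.

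For a group $g$, let $\bar r_g$ be the mean of its $r_i$, and let $X_g=\sum_{i\in g}e_i$. Expanding the square gives
\begin{equation}\label{rss}
\mathrm{RSS}(\Pi)=\sum_ie_i^2+G(\Pi)-\sum_gH_g ,
\end{equation}
where
\[
G(\Pi)=\sum_g\sum_{i\in g}\{(r_i-\bar r_g)^2+2e_i(r_i-\bar r_g)\},\qquad
H_g=\max_{0\le\bar r_g+z\le R}(2zX_g-kz^2).
\]

The $e_i$ have a bounded exponential moment and the $r_i$ are bounded. Hence $Ee^{-cG(\Pi)}\le1$ for a small constant $c$, and $E\max_\Pi\{-G(\Pi)\}_+\le CD$. Let $\Pi_0$ be the partition given by $\theta$; it exists almost surely. The ranges of $T_i(\theta)$ over its groups have lengths that add up to at most one. By concavity, $\sum(r_i-\bar r_g)^2\le CkJ^{1-2s}\le Cn\rho_n$ for this partition. Thus $E|G(\Pi_0)|\le Cn\rho_n$.

Next, $0\le H_g\le\min(X_g^2/k,\,2R|X_g|)$. Bernstein's inequality gives $E(X_g^2/k)^4\le C$ and $P(H_g>t)\le2e^{-ct/R}$. By Taylor's formula and the Cauchy--Schwarz inequality, $\ln Ee^{u(H_g-EH_g)}\le Cu^2$ for $|u|\le c/R$. The groups of a partition are independent, so
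\[
E\max_\Pi\Big|\sum_g(H_g-EH_g)\Big|\le C\big(\sqrt{JD}+RD\big)\le Cn\rho_n .
\]
For the last inequality, (\ref{hh}) gives $\sqrt{JD}\le n\rho_n$ and $RD\le CD+Cn\rho_n^2\ln n$. This suffices if $\rho_n\le1/\ln n$. Otherwise $k\ge n(\ln n)^{-1/(2s)}$, and $R$ is bounded.

Moreover, $H_g=X_g^2/k$ unless $X_g>C_0(k+\ln n)$. For large $C_0$, it follows that $\sum_gEH_g=k^{-1}\sum_iv_i+O(1)$ for every partition. Inserting these bounds in (\ref{rss}),
\[
E\Big|\min_\Pi\mathrm{RSS}(\Pi)-\sum_i(e_i^2-v_i/k)\Big|\le Cn\rho_n .
\]
Unconditionally, the last sum has mean $(n'-J)Ev$ and variance $O(n)$. Therefore $E|\widehat v-Ev|\le C\rho_n$. The bound for $\widehat\alpha$ follows because $Ev-EY=\alpha Er^2$ and $EY^2-Ev=Er^2\ge r_-^2$.

\medskip
\emph{Part II: the upper bound with pairs.} An allocation is determined by the signs of the functions $\vartheta^\top Z_i-\Phi^{-1}(j/J)$. By Sauer's lemma and (\ref{hh}), there are at most $e^{CD}$ sets $\mathcal M$. By Lemma \ref{birthday}, the true direction supplies one, say $\mathcal M_0$, except with probability $O(\rho_n^2)$. Given the covariates, $EY_iY_j=r_ir_j\ge r_-^2$ and
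\[
\tfrac12E[(Y_i-Y_j)^2-Y_i-Y_j]=\alpha r_ir_j+\tfrac12(1+\alpha)(r_i-r_j)^2 .
\]
Let $V$ be the largest deviation, over all $\mathcal M$, of either average in (\ref{pairs}) from its conditional mean. Every ratio in (\ref{pairs}) is at least $\alpha-CV$. The ratio for $\mathcal M_0$ is at most $\alpha+CV+Ch^{2s}$.

For large $C$, the event $F=\{\max_iY_i\le C\ln n\}$ has probability at least $1-1/n$, and truncation at this level changes the conditional means by $O(1/n)$. The $q$ truncated summands are independent, have bounded variance, and are bounded by $C(\ln n)^2$. Bernstein's inequality and a union bound give
\[
E(V1_F)\le C\{(D/q)^{1/2}+D(\ln n)^2/q+1/n\}\le C\rho_n ,
\]
because $D/q\le C\rho_n^2$ and $\rho_n\le n^{-2s}$. The exceptional events contribute $O(\rho_n^2)$, since $\widehat\alpha$ is bounded.

\medskip
\emph{Part III: the lower bound.} Take $r_0=(r_-+r_+)/2$, and let $a_0$ be a small constant. For each term of $\rho_n$ we find two hypotheses whose values of $\alpha$ differ by that order and whose likelihood ratio has a bounded second moment. The bound for two hypotheses then proves the theorem.

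For the term $n^{-1/2}$, take the constant link $r_0$ and $a^2=a_0^2n^{-1/2}$. Compare $\varepsilon=1$ with $\varepsilon=1\pm a/r_0$, the signs being equally likely. First-order terms in $a$ cancel, so the chi-square divergence for one observation is $O(a^4)=O(1/n)$.

For the term $D/n$, which is at most one, use the construction of Section \ref{sec:meth} with
\[
a^2=a_0^2D/n,\qquad J=2\lceil(n/D)^{1/(2s)}\rceil,\qquad \xi(t)=\cos(2\pi Jt).
\]
The link is admissible because $aJ^s\le4^sa_0$. Also $\ln J\ge c\ln(en/d)$. Lemma \ref{periodic} gives
\[
n\Omega\le Ca_0^2\,d\ln(1/\eta)\le\tfrac12(d-1)\ln(1/\eta).
\]
By (\ref{second}) and Lemma \ref{angle}a), $E_0\overline{\mathcal L}^2\le2$. Under $P_0$, $\alpha=a^2/(2r_0^2)$.

For the middle term, let $J=\lceil(n^2/D)^{1/(4s+1)}\rceil$ and $a=a_0J^{-s}$. This term is at most $\sqrt{JD}/n$, so we may assume $D\le J$. Let $\Psi$ be a smooth function that vanishes on $(-\infty,1/3]$ and equals one on $[2/3,\infty)$. With $\Theta_0,\dots,\Theta_J$ independent and uniform on $[0,2\pi)$, put
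\[
\xi(t)=\cos\Big(\Theta_0+\sum_{j=1}^J\Theta_j\Psi(Jt-j+1)\Big).
\]
Its H\"older seminorm of order $s$ is at most $CJ^s$, so the link is admissible. Modulo $2\pi$, the phase is uniform at every $t$, and its values at the points $j/J$ are independent. The restriction of $\xi$ to a cell is determined by the values at the two endpoints. Moreover, $n^2a^4/J\le a_0^4D$, and hence $na^2/J\le a_0^2$. Lemmas \ref{random} and \ref{angle}c), with (\ref{conv}), give
\[
\ln Ee^{n\Omega}\le Ca_0^4D\Big\{\frac1J+\frac{2\ln(1/\eta)}{\ln J}\Big\}\le1+\tfrac12(d-1)\ln(1/\eta),
\]
where we used $\ln J\ge c\ln n$. Hence $E_0\overline{\mathcal L}^2\le2e$. Again $\alpha=a^2/(2r_0^2)$ under $P_0$, and this has the required order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $A$ and $h$ be as in Section \ref{sec:test}, and put $\Lambda=(d-1)\ln(1/h)$. We have $\ln(1/h)\sim\ln(n^2/d)/(4s+1)$. The definition of $\delta_n$ therefore gives
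\begin{equation}\label{balance}
n^2A^2h\,\psi_2\sim4r_-^2\Lambda .
\end{equation}
Since $\gamma<1-4s$, both $A$ and $nh$ are $O(n^{-c})$. It follows that $\Lambda h\to0$ and $\Lambda/n=o(A^2)$.

\medskip
\emph{Part I: the case $b<1$.} Fix $b<b_1<b_2<b_3<1$. Take $\xi$ from Lemma \ref{extremal} with $b_1$ in place of $b$, and put $a^2=b_1A$ and $r_0=r_-+a$. For large $n$, the law $P_0$ comes from $\mathcal N$ and has $\alpha=a^2/r_0^2\ge b\delta_n$. By Lemma \ref{extremal}c), the link $r_0+a\xi$ satisfies (\ref{nik}) with probability tending to one. Conditioning on this event changes the mixture by $o(1)$ in total variation. It thus suffices to prove $E_0|\overline{\mathcal L}-1|\to0$.

We may do so for a sample of Poisson size with mean $\lambda=n+n^{2/3}$, which contains at least $n$ points with probability tending to one. Then $E_0\mathcal L_\theta\mathcal L_{\theta'}=Ee^{\lambda\Omega}$. Put
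\[
z(y)=\frac{p_{r_0+a}(y)-p_{r_0-a}(y)}{p_{r_0+a}(y)+p_{r_0-a}(y)}
=\tanh\Big(\frac y2\ln\frac{r_0+a}{r_0-a}-a\Big).
\]
We have $\chi:=E_0z(Y)^2\sim a^2/r_-$ and $E_0|z(Y)|^3\le Ca^3$. Under $P_0$, the ratio $\mathcal L_\theta$ is the product of the independent factors
\[
1+X_j=E_\xi\prod_{i:\ T_i(\theta)\in I_j}\{1+\xi(T_i(\theta))z(Y_i)\},\qquad j=1,\dots,J,
\]
and $E_0X_j=0$. Their second moments satisfy $E_0X_j^2=E\exp(\lambda\chi\int_{I_j}\xi\xi')-1$. The exponent is centered and uniformly $o(1)$. By Lemma \ref{extremal}b) and (\ref{balance}),
\[
\sum_jE_0X_j^2\le(1+o(1))\frac{\lambda^2\chi^2h\psi_2}{2b_1}=(2b_1+o(1))\Lambda .
\]
When the product defining $X_j$ is expanded, the terms of degree one vanish. If $N_j$ is the number of points in $I_j$, Minkowski's inequality gives
\[
E_0|X_j|^3\le Ca^6E(8^{N_j}1_{N_j\ge2})\le Ca^6(nh)^2 .
\]
Hence $\sum_jE_0|X_j|^3=O(A\Lambda)=o(\Lambda)$.

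Choose $\beta\in(0,1)$ with $(1+\beta)b_1<b_2$. For $x\ge-1$,
\[
(1+x)^{1+\beta}\le1+(1+\beta)x+\tfrac12\beta(1+\beta)x^2+C|x|^3 .
\]
Thus $\ln E_0\mathcal L_\theta^{1+\beta}\le\{\beta(1+\beta)b_1+o(1)\}\Lambda$. Markov's inequality gives $P_\theta(\mathcal L_\theta>e^{b_2\Lambda})\to0$, uniformly in $\theta$. Let $\widetilde{\mathcal L}$ be the average over $\theta$ of $\mathcal L_\theta1\{\mathcal L_\theta\le e^{b_2\Lambda}\}$. Then $\widetilde{\mathcal L}\le\overline{\mathcal L}$ and $E_0\widetilde{\mathcal L}\to1$.

It remains to bound $E_0\widetilde{\mathcal L}^2$. By Lemma \ref{angle}a), the pairs of directions with $\eta\le h^{b_3}$ contribute at most $e^{(b_2-b_3)\Lambda}\to0$. For the other pairs we drop the truncation. Since $\lambda a^2/J\to0$, Lemmas \ref{random} and \ref{angle}c) give
\[
\ln E_0\mathcal L_\theta\mathcal L_{\theta'}\le C\Lambda\min\{h/\eta^2,\ (h/\eta)^{1/2}\}.
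\]
If $\eta\ge h^{1/4}$, the inequality $e^y\le1+ye^y$ gives $h/\eta^2\le h+2h^{1/2}\ln(1/\eta)$. If $h^{b_3}<\eta<h^{1/4}$, then $(h/\eta)^{1/2}\le h^{(1-b_3)/2}\ln(1/\eta)$. In both cases the bound is at most $o(1)+o(d)\ln(1/\eta)$, uniformly in $\eta$. By Lemma \ref{angle}a), $E_0\widetilde{\mathcal L}^2\le1+o(1)$. Hence $\widetilde{\mathcal L}$, and with it $\overline{\mathcal L}$, tends to one in $L^1(P_0)$.

\medskip
\emph{Part II: the case $b>1$.} Since $P(N>n)\to0$, we may treat the data as a sample of Poisson size with mean $\lambda=n-n^{2/3}$. All bounds below are uniform over $\mathcal N$.

The sphere has a net of mesh $t$ with at most $2d(1+2/t)^{d-1}$ points, and $|\mathcal G|=\ell^\ell$. Therefore $\ln|\mathcal S\times\mathcal G|\le(1+o(1))\Lambda$. For $f=(\vartheta,g)$, let $\Delta_f=E\{r-g(T(\vartheta))\}^2$. Then $ES(f)=\alpha Er^2+\Delta_f$. Truncating the counts at $C\ln n$ and using Bernstein's inequality, we get
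\begin{equation}\label{S}
\max_f|S(f)-ES(f)|=O_P\{(\Lambda/n)^{1/2}+\Lambda(\ln n)^2/n\}=o_P(A).
\end{equation}

By (\ref{nik}), some $g_0\in\mathcal G$ satisfies $\int(m-g_0)^2\le C\ell^{-2s}$. Let $\vartheta_0$ be the point of $\mathcal S$ nearest to $\theta$, and let $f_0=(\vartheta_0,g_0)$. Lemma \ref{near} gives $\Delta_{f_0}\le C\ell^{-2s}$. By (\ref{S}), with probability tending to one,
\[
f_0\in\widehat{\mathcal F}\subset\mathcal F_0:=\{f:\Delta_f\le2\ell^{-s}\}.
\]

\emph{The mean of $U(f)$.} Each $U_l(f)$ involves only the points in an interval of length at most $1/n$. Hence $(n^2h|U_l(f)|)^{1/2}$ has a bounded exponential moment, and clipping changes the total mean by $o(1/n)$. With $d_i=r_i-g(T_i)$ and $\bar K(t)=\int_0^1K_h(t-t')dt'$, it follows that
\[
\Delta_f-EU(f)=\tfrac12E\{(d_1-d_2)^2K_h(T_1-T_2)\}+E[d_1^2\{1-\bar K(T_1)\}]+o(1/n).
\]
Both expectations on the right are nonnegative, and the second is $O(h)=o(A)$.

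Take $f=f_0$ and work in $L^2$ with the weight $K_h(T_1-T_2)$. The squared norm of $r_i-m(T_i)$ is $o(A)$ by Lemma \ref{near}. That of $g_0(T_1)-g_0(T_2)$ is $O(\ell h)=o(A)$. By (\ref{nik}), half the squared norm of $m(T_1)-m(T_2)$ is at most
\[
\frac{L^2}2\int|t|^{2s}K_h(t)dt=A\Big(1-\frac{\psi_2}{\psi_1}\Big)=\frac A{4s+1}.
\]
Consequently,
\begin{equation}\label{bias}
\min_f\{\Delta_f-EU(f)\}\ge-o(A),\qquad \Delta_{f_0}-EU(f_0)\le\frac A{4s+1}+o(A).
\end{equation}

\emph{The fluctuations of $U(f)$.} Since $2h<1/n$, the terms with even $l$ use disjoint intervals and are independent. The same holds for odd $l$. Clipping does not increase their variances. For a symmetric kernel $k$ and a sample of Poisson size,
\[
\Var\Big(\lambda^{-2}\sum_{i\ne j}k_{ij}\Big)=2\lambda^{-2}Ek_{12}^2+4\lambda^{-1}E\{E(k_{12}\mid Y_1,Z_1)^2\}.
\]
The last term is $O(1/n)$ for both parities. For odd $l$, the kernel is supported on a set of $(T_1,T_2)$ of area $O(nh^2)$, so the whole variance is $O(1/n)$.

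For even $l$, let $w(t)=E\{e_1(f)^2\mid T_1=t\}$. Young's inequality gives $Ek_{12}^2\le\|w\|_2^2\,\psi_2/(h\psi_1^2)$. Jensen's inequality gives $\|w\|_2\le(Ev^2)^{1/2}+C\Delta_f^{1/2}$. On $\mathcal F_0$, the variance of the even sum is therefore at most
\[
\sigma^2=(1+o(1))\frac{2\psi_2Ev^2}{\psi_1^2n^2h}.
\]
In particular, $U(f_0)-EU(f_0)=O_P(A/\sqrt\Lambda)=o_P(A)$.

Apply Bernstein's inequality to each parity with $y=\ln|\mathcal S\times\mathcal G|+\sqrt\Lambda$. The odd sum contributes $o(A)$. So does the term linear in $y$, which is $O(A^2(\ln n)^4)$. By (\ref{balance}), with probability tending to one,
\begin{equation}\label{max}
\max_{f\in\mathcal F_0}\{U(f)-EU(f)\}\le\sigma\sqrt{2\Lambda}+o(A)
=\frac{4s}{4s+1}\,\frac{(Ev^2)^{1/2}}{r_-}\,A+o(A).
\end{equation}

\emph{The two errors.} If $\alpha=0$, then (\ref{S}) and (\ref{bias}) give
\[
W\le S(f_0)-U(f_0)\le A/(4s+1)+o_P(A)
\]
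on the event $f_0\in\widehat{\mathcal F}$. The test therefore accepts with probability tending to one.

Suppose now that $\alpha r_-^2\ge bA$. Since $Er^2\ge r_-^2$, we have $(Ev^2)^{1/2}\le(1+\alpha r_+)Er^2/r_-$. By (\ref{S}), (\ref{bias}) and (\ref{max}),
\[
W\ge\frac{Er^2}{r_-^2}\Big\{\alpha r_-^2-\frac{4s}{4s+1}(1+\alpha r_+)A\Big\}-o_P(A)
\ge\Big(\frac1{4s+1}+b-1\Big)A-o_P(A).
\]
The last step uses that the expression in braces increases with $\alpha$ for large $n$. The test therefore rejects with probability tending to one.
\end{proof}

\begin{center}REFERENCES\end{center}

{\footnotesize
\begin{description}
\item \textsc{Cameron, A.C. and Trivedi, P.K.} (1990). Regression-based tests for overdispersion in the Poisson model. \textsl{J. Econometrics}, \textbf{46}, 347--364.
\item \textsc{Dean, C. and Lawless, J.F.} (1989). Tests for detecting overdispersion in Poisson regression models. \textsl{J. Amer. Statist. Assoc.}, \textbf{84}, 467--472.
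\item \textsc{Ga\"iffas, S. and Lecu\'e, G.} (2007). Optimal rates and adaptation in the single-index model using aggregation. \textsl{Electron. J. Statist.}, \textbf{1}, 538--573.
\item \textsc{Hristache, M., Li, W. and Patilea, V.} (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.
\item \textsc{Ingster, Yu.I. and Suslina, I.A.} (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. New York: Springer.
\item \textsc{Korostelev, A.P.} (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \textsl{Theory Probab. Appl.}, \textbf{38}, 737--743.
\item \textsc{Lepski, O.V. and Tsybakov, A.B.} (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \textsl{Probab. Theory Related Fields}, \textbf{117}, 17--48.
\item \textsc{M\"uller, U.U., Schick, A. and Wefelmeyer, W.} (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. \textsl{Statistics}, \textbf{37}, 179--188.
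\item \textsc{P\'olya, G.} (1949). Remarks on characteristic functions. \textsl{Proc. Berkeley Symp. Math. Statist. Probab.}, 115--123.
\item \textsc{Robins, J., Li, L., Tchetgen, E. and van der Vaart, A.} (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \textsl{IMS Collections}, \textbf{2}, 335--421.
\item \textsc{Serdyukova, N.} (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
\item \textsc{Shen, Y., Gao, C., Witten, D. and Han, F.} (2020). Optimal estimation of variance in nonparametric regression with random design. \textsl{Ann. Statist.}, \textbf{48}, 3589--3618.
\item \textsc{Song, M.J., Zadik, I. and Bruna, J.} (2021). On the cryptographic hardness of learning single periodic neurons. \textsl{Adv. Neural Inf. Process. Syst.}, \textbf{34}.
\item \textsc{Tsybakov, A.B.} (2009). \textit{Introduction to Nonparametric Estimation}. New York: Springer.
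\item \textsc{Wang, L., Brown, L.D., Cai, T.T. and Levine, M.} (2008). Effect of mean on variance function estimation in nonparametric regression. \textsl{Ann. Statist.}, \textbf{36}, 646--664.
\end{description}}

\end{document}
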